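# Stationary designs and the Grouped Variables Lasso: exact conditions for a sparsity oracle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian linear regression with a deterministic design whose correlation matrix is Toeplitz with a fixed spectral density $f$, so that $n\ge p$. We determine the densities for which some deterministic tuning yields a sparsity oracle inequality with a constant independent of $p$. For the Grouped Variables Lasso, whose blocks are intervals of length $\log p$, the condition is that $f$ be bounded away from zero and infinity. If the blocks are orthonormalized, the inequality holds over all partitions into intervals if and only if $f$ is a Muckenhoupt $A_1$ weight. A weaker condition is exact for blocks of length $\log p$. The main tool is a weighted Littlewood–Paley inequality for arbitrary intervals, of weak type in the frequency variable. The upper bounds for orthonormalized blocks extend to Gaussian random designs with $p\gg n$. Finally, if $f$ is bounded and vanishes on an arc, a single large coefficient makes the Grouped Variables Lasso no better in order than least squares, for every deterministic tuning, while the Lasso keeps its usual rate.

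## 1 Introduction

Suppose that we observe
$$y_i=x_i\beta^*+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $\beta^*\in\mathbb R^p$ is sparse, $p\ge4$, and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables. Let $X$ be the matrix with rows $x_i$ and columns $\xi_1,\dots,\xi_p$. We write $\|a\|_n^2=n^{-1}\sum_i a_i^2$ and denote the associated inner product by $\langle\cdot,\cdot\rangle_n$. Our estimators have the form
$$\hat\beta\in\operatorname*{Argmin}_{\beta\in\mathbb R^p}\ \big\{\|Y-X\beta\|_n^2+2\lambda\,\Omega(\beta)\big\}, \tag{1.2}$$
where $\Omega$ is a norm and $\lambda>0$.

The Grouped Variables Lasso (GVL) of Chesneau and Hebiri [4] cuts the covariates into consecutive blocks of length $[\log p]$. It rescales each column but, unlike the Group Lasso of Yuan and Lin [21], it does not orthonormalize the blocks. Under assumptions on the correlations, [4] proves a sparsity oracle inequality (SOI) in which the number of active blocks replaces the number of active variables. The main example given there for the within-block assumption is a Toeplitz correlation matrix with summable entries.

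Toeplitz, or stationary, designs are a natural setting for consecutive blocks. We ask: *on exactly which stationary designs does the SOI hold, and does the answer change if the blocks are orthonormalized?* We answer for all stationary designs having a spectral density $f$.

| Estimator | Blocks | An SOI holds for some deterministic tuning if and only if |
|---|---|---|
| Lasso | singletons | $\operatorname{ess\,inf}f>0$ |
| GVL | length $[\log p]$ | $0<\operatorname{ess\,inf}f\le\operatorname{ess\,sup}f<\infty$ |
| Orthonormalized Group Lasso | length $[\log p]$ | $f\in A_2$, and its averages drop by at most a constant factor from scale $1/k$ to scale $e^{-k}$ |
| Orthonormalized Group Lasso | all partitions into intervals | $f\in A_1$ |

Here $A_1$ and $A_2$ are the Muckenhoupt classes. In particular, orthonormalization is what allows fractionally integrated covariates, which have long memory.

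General SOIs for the Lasso and the Group Lasso are known under eigenvalue or compatibility conditions [3, 10, 15]. For stationary covariates, these conditions are usually checked through bounds on the spectrum [1, 16]. Simon and Tibshirani [20] argue in favour of orthonormalization. Bellec [2] shows that compatibility is necessary for the Lasso. Our lower bounds use his two mechanisms, the large signal bias and the noise barrier, and the first line of the table is a benchmark that follows readily from them.

The difficulty lies in the last line. The usual approach would bound the Gram matrix from below by a multiple of its block diagonal part. For a stationary design, this is Rubio de Francia's square function inequality in $L^2(f)$. On the real line, it holds for $A_1$ weights when the intervals have equal lengths [17], or when the weight is even and radially decreasing [5]. An estimate of weak type in the space variable holds for all $A_1$ weights [13, 5]. The full inequality was conjectured in [18] and has recently been disproved [19, 14]. We show that an estimate of weak type in the *frequency* variable holds for all $A_1$ weights on the circle and all intervals, and that it suffices for the SOI. To our knowledge, this estimate is new.

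Section 2 defines the estimators and Section 3 the conditions on $f$. The results are stated in Section 4 and proved in Section 5.

## 2 The estimators

Let $G=(G_l)_{l\le L}$ be a partition of $\{1,\dots,p\}$ into intervals. Their lengths are $d_l$, with minimum $d_{\min}$ and maximum $d_{\max}$. The vector $\beta_{G_l}$ agrees with $\beta$ on $G_l$ and is zero elsewhere. We use three classes of partitions, in each of which $p$ varies:

- $\mathcal G_1$ consists of the partitions into singletons;
- $\mathcal G_{\log}$ consists of the partitions into blocks of length $[\log p]$, where, as in [4], this integer part is assumed to divide $p$;
- $\mathcal G_{\rm all}$ consists of all partitions into intervals.

The GVL and the Orthonormalized Group Lasso (OGL) are given by (1.2) with
$$\Omega_{\rm GVL}(\beta)=\sum_l\Big(\sum_{j\in G_l}\|\xi_j\|_n^2\beta_j^2\Big)^{1/2},\qquad \Omega_{\rm OGL}(\beta)=\sum_l\sqrt{d_l}\,\|X\beta_{G_l}\|_n .$$
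The second penalty is that of [21], applied after orthonormalizing each block. On $\mathcal G_1$, both estimators are the Lasso.

Let $\Theta_G(\beta)=\{l:\beta_{G_l}\ne0\}$ and $D(\beta)=\sum_{l\in\Theta_G(\beta)}d_l$. The target rate is
$$\varphi(\beta)=\frac{\sigma^2\tau^2D(\beta)}{n},\qquad \tau^2=1+\frac{\log p}{d_{\min}}. \tag{2.1}$$
On $\mathcal G_1$ and $\mathcal G_{\log}$, it has order $\sigma^2n^{-1}\operatorname{Card}(\Theta_G)\log p$. This is the rate of [4] when $n$ is at most a power of $p$. If all blocks have length at least $\log p$, then (2.1) has the parametric order $\sigma^2D(\beta)/n$.

## 3 Assumptions

Let $\mathbb T=\mathbb R/\mathbb Z$, identified with $[-1/2,1/2)$, and let $e(x)=e^{2\pi ix}$. Fix an even probability density $f$ on $\mathbb T$ and put $b_j=\int e(jx)f(x)\,dx$. A deterministic design is *stationary with density $f$* if its correlation matrix is
$$\Psi_p=(b_{j-k})_{1\le j,k\le p}.$$
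This matrix is positive definite, so $n\ge p$. Its largest eigenvalue is denoted by $\Lambda_p$.

Write $\langle f\rangle_J$ for the average of $f$ over an arc $J$. We consider four conditions.

- **Assumption (S1).** $\operatorname{ess\,inf}f>0$.
- **Assumption (S2).** $\operatorname{ess\,sup}f<\infty$.
- **Assumption (S3).** $f\in A_1$: for some $B$, we have $\sup_{J\ni x}\langle f\rangle_J\le Bf(x)$ almost everywhere.
- **Assumption (S4).** $f\in A_2$, meaning that $\sup_J\langle f\rangle_J\langle 1/f\rangle_J<\infty$. In addition, for some $B$ and all integers $k\ge1$,
$$\langle f\rangle_J\le B\langle f\rangle_{J'}\quad\text{whenever } J'\subset J,\ |J|=1/k,\ |J'|=e^{-k}. \tag{3.1}$$

Together, (S1) and (S2) imply (S3). In turn, (S3) implies (S1) and (S4). We shall use the standard fact that $A_2$ weights are *doubling*: their averages over intersecting arcs of comparable lengths are comparable.

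**Remark 3.1.** On stationary designs, (S2) is Assumption (A1) of [4], and (S1) is their Assumption (A3) with a constant independent of $p$. A summable sequence $(b_j)$, as in their Lemma 3.1, gives a continuous $f$.

**Lemma 3.1.**

(a) *For $0<\theta<1$, the fractional density $f\propto|\sin\pi x|^{-\theta}$ satisfies (S3) but not (S2). For this density, $b_j\asymp j^{\theta-1}$ and $\Lambda_d\asymp d^\theta$.*

(b) *Neither of (S1) and (S4) implies the other.*

## 4 Theoretical properties

### 4.1 Main results

For a function $h$ on $\mathbb T$, put $\|h\|_f^2=\int|h|^2f$. For a finite interval $I\subset\mathbb Z$ of cardinality $|I|$, put $P_Ih(x)=\sum_{k\in I}\hat h(k)e(kx)$. The following inequality is the basis of our upper bounds.

**Proposition 4.1.** *Let $f\in A_2$ and let $I_1,\dots,I_s$ be disjoint finite intervals of $\mathbb Z$. Let $W(x)$ be the supremum of $\langle f\rangle_J$ over the arcs $J\ni x$ whose length is one of the numbers $1/|I_l|$. Then every trigonometric polynomial $h$ satisfies*
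$$\sum_{l=1}^s|I_l|^{1/2}\|P_{I_l}h\|_f\le C\Big(\sum_{l=1}^s|I_l|\Big)^{1/2}\Big(\int|h|^2W\Big)^{1/2}, \tag{4.1}$$
*where $C$ depends only on the $A_2$ constant of $f$. Under (S3), the last factor is at most $B^{1/2}\|h\|_f$.*

To interpret (4.1), set $N(k)=|I_l|^{-1/2}\|P_{I_l}h\|_f$ for $k\in I_l$. The periodic form of Rubio de Francia's conjectured inequality reads $\sum_kN(k)^2\le C\|h\|_f^2$. Applying (4.1) to the intervals on which $N>t$ gives, under (S3), its weak form
$$\operatorname{Card}\{k:N(k)>t\}\le Ct^{-2}\|h\|_f^2 .$$

We say that an estimator *satisfies an SOI over a class $\mathcal G$* if there is a constant $C$ with the following property. For every $G\in\mathcal G$, every $\sigma>0$ and every stationary design with density $f$, some deterministic $\lambda>0$ gives
$$\mathbb P\big(\|X\hat\beta-X\beta^*\|_n^2\le C\varphi(\beta^*)\big)\ge3/4\qquad\text{for all }\beta^*\neq0. \tag{4.2}$$
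Both $C$ and $\lambda$ may depend on $f$.

**Theorem 4.1.** *Let $f$ be an even probability density on $\mathbb T$.*

(i) *The Lasso satisfies an SOI over $\mathcal G_1$ if and only if (S1) holds.*

(ii) *The GVL satisfies an SOI over $\mathcal G_{\log}$ if and only if (S1) and (S2) hold.*

(iii) *The OGL satisfies an SOI over $\mathcal G_{\log}$ if and only if (S4) holds.*

(iv) *The OGL satisfies an SOI over $\mathcal G_{\rm all}$ if and only if (S3) holds.*

*When the relevant condition holds, $3/4$ can be replaced by $1-1/p$, and for the OGL one can take $\lambda=5\sigma\tau/\sqrt n$. The conditions remain necessary if (4.2) is required only for vectors with at most $\sqrt p$ non-zero coordinates.*

The upper bounds for the OGL carry over to $p\gg n$ when the covariates are sampled from a stationary Gaussian process.

**Corollary 4.1.** *Let the rows of $X$ be independent $\mathcal N(0,\Psi_p)$ vectors, independent of the noise. Assume either (S3) and $G\in\mathcal G_{\rm all}$, or (S4) and $G\in\mathcal G_{\log}$. There is a constant $C$, depending only on $f$, such that if*
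$$n\ge C\tau^2\max\{D(\beta^*),d_{\max}\},$$
*then with probability at least $1-2/p$ every OGL solution with $\lambda=5\sigma\tau/\sqrt n$ satisfies*
$$\|X\hat\beta-X\beta^*\|_n^2+(\hat\beta-\beta^*)^\top\Psi_p(\hat\beta-\beta^*)\le C\varphi(\beta^*).$$

On $\mathcal G_{\log}$, this requires $n$ of order $\operatorname{Card}(\Theta_G)\log p$, even for fractionally integrated covariates.

### 4.2 Comparison with the Lasso

A vector has no more active blocks than active variables. One might therefore expect the GVL to be, up to a constant, no worse than the Lasso. Outside the assumptions of [4], this fails even with one active variable.

**Theorem 4.2.** *Consider a stationary design with density $f$, and vectors $\beta^*$ with exactly one non-zero coordinate. For the GVL, take $G\in\mathcal G_{\log}$ and $d=[\log p]$.*

(i) *For every $f$, we have $\rho=\max_{j\ge1}|b_j|<1$. The Lasso with $\lambda=4\sigma(1-\rho)^{-1}\sqrt{\log p/n}$ satisfies, for every such $\beta^*$ and with probability at least $1-1/p$,*
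$$\|X\hat\beta-X\beta^*\|_n^2\le\frac{144\,\sigma^2\log p}{(1-\rho)^2\,n}.$$

(ii) *Suppose that $b_j\log j\to0$. For $p\ge p_0(f)$ and every deterministic $\lambda>0$, there is such a $\beta^*$ for which the GVL satisfies, with probability at least $1/3$,*
$$\|X\hat\beta-X\beta^*\|_n^2\ge\frac{\Lambda_d\,\sigma^2\log p}{320\,n}.$$
*Under (S1), the choice $\lambda=6\sigma\sqrt{\Lambda_d\log p/n}$ gives an upper bound of the same order, with probability at least $1-1/p$.*

(iii) *Suppose that $f$ is bounded and vanishes on an arc. For $p\ge p_0(f)$ and every deterministic $\lambda>0$, there is such a $\beta^*$ for which the GVL satisfies, with probability at least $1/3$,*
$$\|X\hat\beta-X\beta^*\|_n^2\ge\frac{\sigma^2p}{4\|f\|_\infty\,n}.$$

For the fractional density, the best worst-case rate of the GVL over these vectors is thus exactly $\sigma^2(\log p)^{1+\theta}/n$. The Lasso and the OGL both attain $\sigma^2\log p/n$.

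Part (iii) covers smooth densities, whose correlations are summable. Hence Assumption (A1) of [4] does not by itself prevent the GVL from being as inaccurate as least squares. In both lower bounds, the non-zero coefficient may be very large.

## 5 Proofs

The fitted values of our estimators do not change when the columns are rescaled. For deterministic designs we therefore assume $\|\xi_j\|_n=1$. We identify $h\in\mathbb C^p$ with the polynomial $\sum_jh_je(jx)$. Then $h_{G_l}=P_{G_l}h$, and $\|Xh\|_n=\|h\|_f$ for real $h$. Since $\Psi_p$ is real and symmetric,
$$\|h\|_f^2=\|\operatorname{Re}h\|_f^2+\|\operatorname{Im}h\|_f^2, \tag{5.1}$$
where real and imaginary parts are taken coordinatewise. The canonical basis of $\mathbb R^p$ is $(\mathbf e_j)$.

For $t\ge1$, let $f_t(x)$ be the average of $f$ over the arc of length $1/t$ centred at $x$. Let $F_k(x)=k^{-1}|\sum_{j=1}^ke(jx)|^2$ be the Fejér kernel. Recall that $F_k*f\to f$ in $L^1$, and that $F_k(x)\ge4k/\pi^2$ for $|x|\le1/(2k)$. The constants implicit in $\lesssim$ and $\asymp$ depend at most on $f$.

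**Proof of Lemma 3.1.** (a) It is classical that $|\sin\pi x|^{-\theta}$ is an $A_1$ weight. Its correlations are positive and of order $j^{\theta-1}$ [9]. The eigenvalue $\Lambda_d$ lies between the average and the largest row sum of $\Psi_d$, and both have order $d^\theta$.

(b) The density proportional to $1+(|x|-1/4)^{-1/2}\mathbf 1_{\{|x|>1/4\}}$ satisfies (S1). It is not doubling at $1/4$, so (S4) fails.

For the other direction, let $y_0=1/2$ and $y_{k+1}=e^{-1/y_k}$. Take $f\propto2^{-k}$ on $\{y_{k+1}<|x|\le y_k\}$, so that (S1) fails. For $0<y\le1/2$ we have $f(e^{-1/y})=f(y)/2$ and $e^{-1/y}\le y/3$. It follows that
$$f(y)\ge f(z)\ge\tfrac12(z/y)^{\gamma}f(y)\qquad(0<z\le y),\qquad\gamma=\frac{\log2}{\log3}<1.$$
With $y_J=\sup_{x\in J}|x|$, this gives $\langle f\rangle_J\le f(y_J)$ and $\langle1/f\rangle_J\lesssim1/f(y_J)$. Thus $f\in A_2$ and $\langle f\rangle_J\asymp f(y_J)$.

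Now take $J'\subset J$ as in (3.1). If $y_J\ge2/k$, then $y_{J'}\ge y_J/2$. Otherwise $y_{J'}\ge e^{-k}/2\ge e^{-2/y_J}/2$. In both cases $f(y_{J'})\gtrsim f(y_J)$, which proves (3.1). ∎

We use the following classical theorem.

**Lemma 5.1 (Helson–Szegő [8], Hunt–Muckenhoupt–Wheeden [11]).** *The projection of trigonometric polynomials onto their non-negative frequencies is bounded for $\|\cdot\|_f$ if and only if $f\in A_2$. In that case it is bounded on $L^2(f)$, with a norm controlled by the $A_2$ constant.*

**Proof of Proposition 4.1.** In this proof, implicit constants depend only on the $A_2$ constant.

*Step 1: multipliers.* By Lemma 5.1, the projections $P_I$ are uniformly bounded on $L^2(f)$. By summation by parts, a Fourier multiplier $m$ supported in $I$ has norm at most a constant times
$$\max_I|m|+\sum_{k,\,k+1\in I}|m(k+1)-m(k)|. \tag{5.2}$$
The same bound holds on $L^2(f_t)$, because $f_t$ is an average of translates of $f$.

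If $|I|\le t$ and $|y|\le1/(2t)$, then (5.2) is at most $1+\pi$ for $m(k)=e(\pm ky)\mathbf 1_I(k)$. So translation by $y$ changes the norm of a polynomial with frequencies in $I$ by a bounded factor. Averaging over $y$, we obtain
$$\|h\|_{f_t}\asymp\|h\|_f\qquad\text{if } h=P_Ih\text{ and }|I|\le t. \tag{5.3}$$

*Step 2: localized kernels.* Let $c_I$ be the midpoint of $I$. Let $\psi_I(x)$ be $e(c_Ix)$ times the density of a sum of three independent uniform variables on $[-\frac1{6|I|},\frac1{6|I|}]$. Then $\psi_I$ is supported in $|x|\le1/(2|I|)$, we have $|\psi_I|\le3|I|$, and
$$\hat\psi_I(k)=\Big(\frac{\sin z}{z}\Big)^3,\qquad z=\frac{\pi(k-c_I)}{3|I|}.$$
In particular,
$$|\hat\psi_I(k)|^2\lesssim\chi_I(k)^3,\qquad\text{where}\quad\chi_I(k)=\Big(1+\frac{|k-c_I|}{|I|}\Big)^{-2}\quad(k\in\mathbb R).$$

On $I$, the sequence $\hat\psi_I$ is unimodal and at least $(3/\pi)^3$. By (5.2), the operator $T_I$ with multiplier $\mathbf 1_I/\hat\psi_I$ is uniformly bounded. Since $P_Ih=T_I(\psi_I*h)$, (5.3) gives
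$$\|P_Ih\|_f^2\lesssim\|P_Ih\|_{f_{|I|}}^2\lesssim\int|\psi_I*h|^2f_{|I|}. \tag{5.4}$$
For later use, apply $T_I$ on $L^2(f)$ to $\psi_I(\cdot-x)$, with $|I|=q$. The image is $\sum_{k\in I}e(k(\cdot-x))$, whose squared norm is $qF_q*f(x)$. Hence
$$F_q*f(x)\lesssim f_q(x). \tag{5.5}$$

*Step 3: level sets.* Abbreviate $\psi_{I_l},\chi_{I_l},c_{I_l}$ to $\psi_l,\chi_l,c_l$. If $f_{|I_l|}(x)>t$, then $W>t$ on the arc of length $1/|I_l|$ centred at $x$. At such a point,
$$\psi_l*h(x)=\psi_l*(h\mathbf 1_{\{W>t\}})(x).$$
For any $a_l\ge0$, inequality (5.4) and Parseval's identity therefore give
$$\begin{aligned}\sum_la_l\|P_{I_l}h\|_f^2&\lesssim\int_0^\infty\sum_la_l\int_{\mathbb T}\big|\psi_l*(h\mathbf 1_{\{W>t\}})\big|^2dx\,dt\\&\lesssim\Big(\sup_k\sum_la_l\chi_l(k)^3\Big)\int|h|^2W.\end{aligned} \tag{5.6}$$

*Step 4: choice of the $a_l$.* With $a_l=1$, the supremum in (5.6) can be arbitrarily large. We therefore damp each interval according to the tails it receives from longer ones. The device is similar to that of Jones [12] for the $\bar\partial$ equation.

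Order the intervals so that $|I_1|\ge\dots\ge|I_s|$. Put
$$E_l(k)=\sum_{i\le l}\chi_i(k),\qquad E_0=0,\qquad a_l=E_l(c_l)^{-2}.$$
For $i\le l$ and real $k$, the triangle inequality and $|I_i|\ge|I_l|$ yield
$$\chi_i(c_l)\ge\chi_i(k)\chi_l(k),\qquad\chi_i(k)\ge\chi_i(c_l)\chi_l(k). \tag{5.7}$$
The first inequality and $E_l(c_l)\ge1$ show that $E_l(c_l)\ge\chi_l(k)\max\{1,E_l(k)\}$. Consequently,
$$\sum_la_l\chi_l(k)^3\le\sum_l\frac{E_l(k)-E_{l-1}(k)}{\max\{1,E_l(k)\}^2}\le\int_0^\infty\frac{dt}{\max\{1,t\}^2}=2. \tag{5.8}$$

*Step 5: the cost of damping.* Let $\tilde I_l$ be the open real interval of length $|I_l|$ centred at $c_l$. These intervals are disjoint. On $\tilde I_l$, the second inequality in (5.7) gives $E_l(c_l)\le\frac94E_s$. Hence
$$\sum_l|I_l|/a_l\lesssim\|E_s\|_{L^2(\mathbb R)}^2 .$$
We bound this norm by the duality argument of Fefferman and Stein [6]. Let $M$ be the Hardy–Littlewood maximal operator. For $g\ge0$ we have $\int\chi_lg\lesssim\int_{\tilde I_l}Mg$. Summing over $l$ and using the boundedness of $M$ on $L^2$, we get $\int E_sg\lesssim(\sum_l|I_l|)^{1/2}\|g\|_{L^2}$. Thus
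$$\sum_l|I_l|/a_l\lesssim\sum_l|I_l|. \tag{5.9}$$
By the Cauchy–Schwarz inequality, the left side of (4.1) is at most
$$\Big(\sum_l|I_l|/a_l\Big)^{1/2}\Big(\sum_la_l\|P_{I_l}h\|_f^2\Big)^{1/2}.$$
Inequalities (5.6), (5.8) and (5.9) complete the proof. ∎

The lower bounds rest on two lemmas, which adapt the large signal bias and the noise barrier of [2]. Put $r=X\hat\beta-X\beta^*$. By the optimality conditions for (1.2), there is $\hat v\in\partial\Omega(\hat\beta)$ such that
$$\langle\varepsilon-r,Xh\rangle_n=\lambda\,\hat v^\top h\le\lambda\Omega(h)\qquad\text{for all }h\in\mathbb R^p. \tag{5.10}$$

**Lemma 5.2.** *Consider a stationary design. Let $u,h\in\mathbb R^p$ satisfy $\Delta:=\min_{v\in\partial\Omega(u)}v^\top h>0$. If $\beta^*=tu$ and $t$ is large enough, then with probability at least $1/3$,*
$$\|r\|_n\ge\frac{\lambda\Delta}{2\|h\|_f}.$$
*When $u=h$, we have $\Delta=\Omega(h)$.*

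*Proof.* Fix $\varepsilon$. Since $X$ is injective and $\hat v$ is bounded, (5.10) shows that $\hat\beta-\beta^*$ stays bounded as $t\to\infty$. So $\hat\beta/t\to u$. As $\hat v\in\partial\Omega(\hat\beta/t)$, every limit point of $\hat v$ lies in $\partial\Omega(u)$.

The event $\langle\varepsilon,Xh\rangle_n\le0$ has probability $1/2$. On it, (5.10) gives $-\langle r,Xh\rangle_n\ge\lambda\Delta/2$ for all large $t$. The Cauchy–Schwarz inequality and Fatou's lemma give the bound. The last assertion holds because $v^\top h=\Omega(h)$ for all $v\in\partial\Omega(h)$. ∎

**Lemma 5.3.** *Consider a stationary design and blocks of common length $d\le\log p$. Let $u\in\mathbb R^p$ be supported in the first block, with $\|u\|_f=1$. Suppose that*
$$\delta:=\|u\|_1^2\sup_{j\ge\sqrt p/2}|b_j|\le\frac12,\qquad \lambda\Omega(u)\le a:=\sigma\sqrt{\frac{\log p}{80n}}.$$
*If $p$ exceeds an absolute constant, then for every $\beta^*$, with probability at least $1/2$,*
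$$\|r\|_n^2\ge\frac{a^2}{\delta+3p^{-1/4}}.$$

*Proof.* Let $m=[p^{1/4}]$ and $q=d[\sqrt p/d]$. For $0\le i<m^2$, let $u^i$ be the translate of $u$ by $iq$. Then $\Omega(u^i)=\Omega(u)$. The variables $Z_i=\sqrt n\,\langle\varepsilon,Xu^i\rangle_n/\sigma$ are standard normal, with correlations at most $\delta$ in absolute value.

Split them into $m$ groups of size $m$. By Slepian's lemma, the maximum in each group stochastically dominates $(g_0+\max_{1\le i\le m}g_i)/\sqrt2$, where the $g_i$ are independent standard normal variables. It therefore exceeds $\frac12\sqrt{\log m}$ with probability tending to one. By Markov's inequality, with probability at least $1/2$ there is a set $T$ of at least $m/2$ indices such that $Z_i\ge\frac12\sqrt{\log m}$ for $i\in T$.

For large $p$ we have $\log m\ge(\log p)/5$. Hence $\langle\varepsilon,Xu^i\rangle_n\ge2a$ for $i\in T$, and (5.10) gives $\langle r,Xu^i\rangle_n\ge a$. Summing over $T$,
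$$|T|\,a\le\|r\|_n\big(|T|+\delta|T|^2\big)^{1/2}.$$
The result follows because $1/|T|\le2/m\le3p^{-1/4}$. ∎

**Proof of Theorem 4.1.**

*Sufficiency.* Put $h=\hat\beta-\beta^*$, and let $h_\Theta$ be its restriction to the active blocks of $\beta^*$. Let $\mathcal E$ be the event that $\langle\varepsilon,Xu\rangle_n\le\lambda\Omega(u)/2$ for all $u$. On $\mathcal E$, comparing the criterion (1.2) at $\hat\beta$ and at $\beta^*$ gives the standard inequality (see [4])
$$\|Xh\|_n^2+\lambda\Omega(h)\le4\lambda\Omega(h_\Theta). \tag{5.11}$$

Consider first the GVL with blocks of length $d\le\log p$, the case $d=1$ being the Lasso. By Gaussian concentration, each block of $X^\top\varepsilon/n$ has Euclidean norm at most $\sigma n^{-1/2}(\sqrt d+2\sqrt{\Lambda_d\log p})$, except with probability $p^{-2}$. So $\mathbb P(\mathcal E)\ge1-1/p$ for $\lambda=6\sigma\sqrt{\Lambda_d\log p/n}$. Under (S1),
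$$\Omega(h_\Theta)^2\le\operatorname{Card}(\Theta_G)\|h\|_2^2\le\frac{\operatorname{Card}(\Theta_G)\|h\|_f^2}{\operatorname{ess\,inf}f}.$$
With (5.11), this yields
$$\|Xh\|_n^2\le\frac{576\,\Lambda_d}{\operatorname{ess\,inf}f}\cdot\frac{\sigma^2\operatorname{Card}(\Theta_G)\log p}{n}. \tag{5.12}$$
Since $\Lambda_1=1$ and $\Lambda_d\le\operatorname{ess\,sup}f$, sufficiency in (i) and (ii) follows.

For the OGL, let $\Pi_l$ be the orthogonal projection onto the span of the columns in $G_l$. Except with probability $p^{-2}$,
$$\|\Pi_l\varepsilon\|_2\le\sigma\big(\sqrt{d_l}+2\sqrt{\log p}\big)\le\sqrt5\,\sigma\tau\sqrt{d_l}.$$
So $\mathbb P(\mathcal E)\ge1-1/p$ for $\lambda=5\sigma\tau/\sqrt n$, whatever the design.

Apply Proposition 4.1 to the active blocks. Under (S3), $W\le Bf$. Under (S4) with $G\in\mathcal G_{\log}$, we have $p\asymp e^d$, so (3.1) and doubling give $W\lesssim f_p$. Then (5.3) gives $\int|u|^2W\lesssim\|u\|_f^2$ for $u\in\mathbb R^p$. In both cases there is $K=K(f)$ such that
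$$\sum_{l\in\Theta_G(\beta^*)}\sqrt{d_l}\,\|u_{G_l}\|_f\le K\sqrt{D(\beta^*)}\,\|u\|_f\qquad(u\in\mathbb R^p). \tag{5.13}$$
Together with (5.11), this gives $\|Xh\|_n^2\le400K^2\varphi(\beta^*)$.

*Necessity: a common inequality.* Suppose that (4.2) holds for vectors with at most $\sqrt p$ non-zero coordinates. We use only partitions of the given class whose blocks have a common length $d\le\log p$. Writing $s(h)=\operatorname{Card}\Theta_G(h)$, we then have $\varphi(h)\le160\,a^2s(h)$, with $a$ as in Lemma 5.3.

Let $h\ne0$ be real, with at most $\sqrt p$ non-zero coordinates. For $\beta^*=th$ and large $t$, the events in (4.2) and Lemma 5.2 intersect. Hence $\lambda^2\Omega(h)^2\le4C\varphi(h)\|h\|_f^2$. By (5.1), the same holds for complex $h$ with $8C$ in place of $4C$. With $C'=1280\,C$, we obtain
$$\lambda^2\Omega(h)^2\le C'a^2s(h)\|h\|_f^2. \tag{5.14}$$

Next, fix a vector $u$ with $\|u\|_f=1$ that does not depend on $p$ and is supported in the first block for large $p$. By the Riemann–Lebesgue lemma, the quantity $\delta$ of Lemma 5.3 tends to zero. Comparing that lemma with (4.2) at $\beta^*=\mathbf e_1$ shows that
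$$\lambda\Omega(u)>a\qquad\text{for all large }p. \tag{5.15}$$
Taking $u=\mathbf e_1$ and using (5.14), we get, for all large $p$,
$$\Omega(h)^2\le C'\,\Omega(\mathbf e_1)^2\,s(h)\,\|h\|_f^2. \tag{5.16}$$

We test (5.16) on the vector $h^x$ with coordinates $e(-jx)\mathbf 1_{\{j\le q\}}$, where $q=d[\sqrt p/d]$. It has $q/d$ active blocks and satisfies $\|h^x\|_f^2=qF_q*f(x)$. On each active block, $\|h^x_{G_l}\|_2^2=d$ and $\|h^x_{G_l}\|_f^2=dF_d*f(x)$.

*Necessity in (i) and (ii).* Here (5.16) applied to $h^x$ reads $F_q*f(x)\ge1/C'$. Letting $p\to\infty$ proves (S1).

For the GVL, fix $k$ and let $u$ be a leading eigenvector of $\Psi_k$, with $\|u\|_f=1$. Once $d\ge k$, we have $\Omega(u)=\Lambda_k^{-1/2}$, so (5.15) gives $\lambda^2>\Lambda_ka^2$ for large $p$. On the other hand, (5.14) with $h=\mathbf e_1$ gives $\lambda^2\le C'a^2$. Hence $F_k*f\le\Lambda_k\le C'$ for every $k$, which proves (S2).

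*Necessity in (iv).* For the OGL, (5.16) reads
$$\Big(\sum_l\|h_{G_l}\|_f\Big)^2\le C's(h)\|h\|_f^2. \tag{5.17}$$
Applied to $h^x$, it gives
$$F_d*f\le C'\,F_q*f. \tag{5.18}$$
Fix $d$ and let $p\to\infty$ along the multiples of $d$. We obtain $F_d*f\le C'f$ almost everywhere, with $C'$ independent of $d$.

If $x\in J$ and $|J|\le1/2$, then $\langle f\rangle_J\le\pi^2F_d*f(x)$ for $d=[1/(2|J|)]$. For longer arcs, $\langle f\rangle_J\le2=2F_1*f(x)$. This proves (S3).

*Necessity in (iii).* Now $d=[\log p]\to\infty$. For $h$ supported in the first two blocks, (5.17) gives $\|h_{G_2}\|_f^2\le2C'\|h\|_f^2$. For large $d$, multiplication by $e((d+1)x)$ moves the negative frequencies of any given trigonometric polynomial into $G_1$ and the others into $G_2$. By Lemma 5.1, $f\in A_2$.

Given a large $k$, take $d=2k$ and a multiple $p$ of $d$ in $[e^d,e^{d+1})$. Then $q\asymp e^k$. Let $J'\subset J$ be as in (3.1) and let $x\in J'$. By doubling, (5.18) and (5.5),
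$$\langle f\rangle_J\lesssim f_d(x)\lesssim F_d*f(x)\le C'F_q*f(x)\lesssim f_q(x)\lesssim\langle f\rangle_{J'}.$$
The finitely many remaining values of $k$ are covered by doubling. This proves (S4). ∎

**Proof of Corollary 4.1.** Write $X=Z\Psi_p^{1/2}$, where $Z$ has independent standard normal entries. Put $\Omega_f(u)=\sum_l\sqrt{d_l}\|u_{G_l}\|_f$ and $D=D(\beta^*)$.

The singular values of an $n\times d_l$ standard Gaussian matrix lie within $\sqrt{d_l}+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$. Take $t=\sqrt n/4$ and use $d_{\max}\le n/16$. With probability at least $1-2pe^{-n/32}$,
$$\tfrac12\|u_{G_l}\|_f\le\|Xu_{G_l}\|_n\le\tfrac32\|u_{G_l}\|_f\qquad\text{for all }u\text{ and }l.$$
On the intersection of this event with $\mathcal E$, inequalities (5.11) and (5.13) show that $h=\hat\beta-\beta^*$ satisfies
$$\Omega_f(h)\le12K\sqrt D\,\|h\|_f,\qquad\|Xh\|_n^2\le6\lambda K\sqrt D\,\|h\|_f. \tag{5.19}$$

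Consider the following subset of the unit sphere:
$$U=\{\Psi_p^{1/2}u:\ \|u\|_f=1,\ \Omega_f(u)\le12K\sqrt D\}.$$
Let $g$ be a standard Gaussian vector, and let $\Pi_l'$ be the projection onto the image under $\Psi_p^{1/2}$ of the vectors supported in $G_l$. Gaussian concentration gives
$$w(U):=\mathbb E\sup_{v\in U}g^\top v\le12K\sqrt D\ \mathbb E\max_l\frac{\|\Pi_l'g\|_2}{\sqrt{d_l}}\le24K\tau\sqrt D.$$
Gordon's theorem [7] states that $\inf_{v\in U}\|Zv\|_2\ge\sqrt{n-1}-w(U)-t$ with probability at least $1-e^{-t^2/2}$. For $t=\sqrt n/4$ and $C$ large, this lower bound is at least $\sqrt n/2$.

It follows that $\|h\|_f\le2\|Xh\|_n$, and (5.19) gives both bounds. The total failure probability is at most $1/p+(2p+1)e^{-n/32}$. This is at most $2/p$, because $n\ge C\tau^2d_{\max}\ge C\log p$. ∎

**Proof of Theorem 4.2.** (i) Since $f$ is a density, $|b_j|<1$ for $j\ne0$ and $b_j\to0$. Hence $\rho<1$. Put $\eta=(1-\rho)/2$, so that $1-\eta\ge\rho(1+\eta)$. With probability at least $1-1/p$, we have $\|X^\top\varepsilon/n\|_\infty\le\eta\lambda$.

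Let $j$ be the active index and $h=\hat\beta-\beta^*$. On this event,
$$\|Xh\|_n^2\le2\lambda\Big((1+\eta)|h_j|-(1-\eta)\sum_{k\ne j}|h_k|\Big)\le2\lambda(1+\eta)\Big(|h_j|-\rho\sum_{k\ne j}|h_k|\Big).$$
The last bracket is at most $|\langle Xh,\xi_j\rangle_n|\le\|Xh\|_n$. Thus $\|Xh\|_n\le3\lambda$.

(ii) The upper bound is (5.12). For the lower bound, let $u$ be a leading eigenvector of $\Psi_d$ with $\|u\|_f=1$. Then $\Omega(u)=\Lambda_d^{-1/2}$ and $\|u\|_1^2\le d/\Lambda_d$. Since $b_j\log j\to0$ and $1\le\Lambda_d\le d$, we have $\delta+3p^{-1/4}\le1/(2\Lambda_d)$ for large $p$.

If $\lambda^2\le\Lambda_da^2$, Lemma 5.3 gives $\|r\|_n^2\ge2\Lambda_da^2$ with probability at least $1/2$. Otherwise, Lemma 5.2 with $u=h=\mathbf e_1$ gives $\|r\|_n^2\ge\Lambda_da^2/4$ with probability at least $1/3$.

(iii) *Small tuning parameters.* Suppose that $\lambda\le\sigma/(4\sqrt n)$. By (5.10), each block of $X^\top(\varepsilon-r)/n$ has Euclidean norm at most $\lambda$. Hence
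$$\|f\|_\infty^{1/2}\|r\|_n\ge\|X^\top r/n\|_2\ge\|X^\top\varepsilon/n\|_2-\tfrac14\sigma\sqrt{p/n}.$$
The variable $n\sigma^{-2}\|X^\top\varepsilon/n\|_2^2$ has mean $p$ and variance $2\operatorname{tr}\Psi_p^2\le2p\|f\|_\infty$. It exceeds $9p/16$ with probability tending to one. This proves the bound for every $\beta^*$.

*Large tuning parameters.* Suppose that $\lambda>\sigma/(4\sqrt n)$. Let $f$ vanish on $[x_0-\alpha,x_0+\alpha]$, where $0<\alpha<1/2$. Put $k=[d^{3/2}]$ and
$$g(x)=\cos^{2k}\big(\pi(x-x_0)\big)=\sum_{|j|\le k}g_je(jx).$$
Then $\|g\|_f\le\cos^{2k}(\pi\alpha)$. The numbers $|g_j|=4^{-k}\binom{2k}{k+j}$ form a binomial distribution. So $g_0\ge1/(2k+1)$, and Hoeffding's inequality gives, for large $d$,
$$\sum_{|j|\ge d/3}|g_j|\le2e^{-d^2/(9k)}\le g_0/2.$$

Choose $j_0$ with $k<j_0\le p-k$ whose block contains every $j_0+j$ with $|j|<d/3$. Define $h_{j_0+j}=\operatorname{Re}g_j$ for $|j|\le k$, the other coordinates being zero. By (5.1), $\|h\|_f\le\|g\|_f$.

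A subgradient of $\Omega_{\rm GVL}$ at $\mathbf e_{j_0}$ equals $\mathbf e_{j_0}$ on the block of $j_0$, and its other coordinates are bounded by one. Lemma 5.2 therefore applies with $u=\mathbf e_{j_0}$ and $\Delta\ge g_0/2$. For $\beta^*=t\mathbf e_{j_0}$ and large $t$, with probability at least $1/3$,
$$\|r\|_n^2\ge\frac{\sigma^2}{256\,n\,(2k+1)^2\cos^{4k}(\pi\alpha)}.$$
Since $k\asymp(\log p)^{3/2}$, the right side exceeds $\sigma^2p/n$ for large $p$. As $\|f\|_\infty\ge1$, this completes the proof. ∎
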